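# LARGE SAMPLE COVARIANCE MATRICES WITH $k$-WISE INDEPENDENT COLUMNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The spectral limit theorem of Bai and Zhou allows dependence within the columns of a data matrix, but requires the columns to be mutually independent. We determine how far this requirement can be weakened to $k$-wise independence when the dimension is proportional to the sample size. The theorem survives if $k\to\infty$ at any rate, and fails for every fixed $k$. For standard Gaussian columns and fixed $k\ge2$, we find all nonrandom limits. A law on $[0,\infty)$ with at least the mass at zero forced by the dimensions occurs if and only if its first $k-1$ moments are those of the Marčenko-Pastur law and its $k$th moment is no larger. Counterexamples for every $k$ follow for Spearman's rank correlation matrices and for Gaussian AR(1) columns.

*Key words and phrases:* $k$-wise independence, limiting spectral distribution, Marčenko-Pastur law, moment problem, sample covariance matrices, Spearman's rank correlation matrices.

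## 1. Introduction

Let $\mathcal X_n$ be a $p\times n$ random matrix with columns $\mathbf X_1,\ldots,\mathbf X_n$, and put
$$\mathbf B_n=\frac1n\mathcal X_n\mathcal X_n^* .$$
The empirical spectral distribution (ESD) of $\mathbf B_n$ is denoted by $F^{\mathbf B_n}$, and its weak limit is the limiting spectral distribution (LSD). The columns are *$k$-wise independent* if any $k$ of them are mutually independent.

Extending Marčenko and Pastur (1967), Bai and Zhou (2008) worked under the following conditions.

1. $\mathbf E\mathbf X_i\mathbf X_i^*=\mathbf T$ for all $i$, and $\mathbf E|\mathbf X_i^*M\mathbf X_i-\operatorname{tr}M\mathbf T|^2=o(n^2)$ uniformly in $i$ and in nonrandom $M$ with $\|M\|\le1$.
2. $p/n\to c\in(0,\infty)$.
3. $\|\mathbf T\|$ is bounded and $F^{\mathbf T}\to H$.

They proved that, if the columns are mutually independent, then $F^{\mathbf B_n}$ converges a.s. to the law $F_{c,H}$ whose Stieltjes transform solves
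$$m=\int\frac{dH(t)}{t(1-c-czm)-z}.$$
For $H=\delta_1$ this is the Marčenko-Pastur (MP) law $F_c$. Their applications were Spearman's matrices, sample correlation matrices, finite populations and causal time series.

Dependence within a column has since been studied closely; see Yaskov (2016), Bryson, Vershynin and Zhao (2021), and Fan, Ma, Paquette and Wang (2026). Sufficient conditions allowing some dependence between columns appear in Hofmann-Credner and Stolz (2008), Adamczak (2011) and O'Rourke (2012). Yaskov (2025) gives a unified treatment of partial dependence. For sign matrices with $k$-wise independent entries, convergence results with growing $k$ were obtained through moments by Soloveychik, Xiang and Tarokh (2017); see also Soloveychik and Tarokh (2017).

In the negative direction, Pruss (1998) showed that no fixed order of independence implies the central limit theorem. Benjamini, Gurel-Gurevich and Peled (2012) related such scalar questions to the moment problem. Buhai, Hsieh, Jain and Kothari (2025) found rotation invariant ensembles that are separated by the top eigenvalue but not by polynomials of low degree. We know of no earlier description of the spectra that are possible when any $k$ whole columns are exactly independent. The next theorem gives one.

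**Theorem 1.1.** *Fix $k\ge2$, let $p/n\to c\in(0,\infty)$, and let $F$ be a nonrandom probability distribution on $[0,\infty)$. There are real matrices $\mathcal X_n$ with $k$-wise independent $N(0,\mathbf I_p)$ columns such that $F^{\mathbf B_n}\to F$ in probability if and only if*
$$\int x^jdF=\int x^jdF_c\ \ (1\le j<k),\qquad \int x^kdF\le\int x^kdF_c,\qquad F(\{0\})\ge1-\frac1c. \tag{1.1}$$
*In that case one can also arrange that the columns are exchangeable, that the law of $\mathcal X_n$ is invariant under left multiplication by orthogonal matrices, and that the convergence is almost sure.*

The last condition in (1.1) only records that $\operatorname{rank}\mathbf B_n\le n$. The necessity of the others is the easy half, and it holds in general.

**Theorem 1.2.** *Assume Conditions 1–3.*

(a) *If the columns are $k_n$-wise independent and $k_n\to\infty$, then $F^{\mathbf B_n}\to F_{c,H}$ a.s.*

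(b) *If the columns are $k$-wise independent and $F^{\mathbf B_n}$ tends in probability to a nonrandom $F$, then $F$ satisfies (1.1) with $F_{c,H}$ in place of $F_c$.*

Theorem 1.1 turns extremal questions about these matrices into classical moment problems. Here is one instance.

**Corollary 1.1.** *Let $r=\lfloor k/2\rfloor$. The largest value of $F(\{0\})$ among the limits in Theorem 1.1 is $(1+c^{-1}+\cdots+c^{-r})^{-1}$. It is attained by a law supported on $r+1$ points.*

**Remark 1.1.** For $c\le1$, pairwise independent standard Gaussian columns can have LSD $\delta_1$, as if there were no sampling error. For $c=1$, three-wise independent ones can have LSD $(\delta_0+\delta_2)/2$.

**Remark 1.2.** The sufficiency of (1.1) cannot extend to every column law satisfying Conditions 1–3. Draw $p^{10}$ independent $N(0,\mathbf I_p)$ vectors and freeze them. With probability tending to one, their empirical moments of order at most four are within $p^{-4}$ of the Gaussian moments. The uniform law on them then satisfies the conditions with $H=\delta_1$. Moreover, every $n$ of these vectors give an ESD close to $F_c$. Indeed, there are $e^{O(n\log n)}$ choices, and a fixed deviation has probability at most $e^{-n^2/C}$ (Guionnet and Zeitouni (2000)). Pairwise independent draws from this law are distinct with probability tending to one, so here pairwise independence forces the MP law.

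The construction behind Theorem 1.1 starts from a Haar rotation of a matrix with the required spectrum. Any $k$ of its columns are nearly independent, but the error is too large to be repaired, by a factor of about $\sqrt n$. We remove this factor by rescaling each column separately within each eigenspace. A small block of extra rows cancels the remaining errors of critical size. Exact independence is then reached by a change that is small in total variation.

Section 2 returns to the models of Bai and Zhou. The three results above are proved in Section 3.

## 2. Applications

We write $d_L$ for the Lévy distance. For $p\times n$ matrices $A$ and $B$, we use two inequalities from Bai (1999):
$$\sup_x|F^{AA^*}(x)-F^{BB^*}(x)|\le\frac{\operatorname{rank}(A-B)}p, \tag{2.1}$$
$$d_L^4(F^{AA^*},F^{BB^*})\le\frac2{p^2}\operatorname{tr}\big((A-B)(A-B)^*\big)\operatorname{tr}(AA^*+BB^*). \tag{2.2}$$

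### 2.1. Spearman's rank correlation matrices

Let $\mathcal Y=(Y_{ij})$ hold $n$ observations on each of $p$ variables, and let $\mathcal R_p$ be the matrix of rank correlations between its rows. For i.i.d. continuous entries, Bai and Zhou showed that $F^{\mathcal R_p}\to F_c$.

**Theorem 2.1.** *Fix $k\ge2$ and let $p/n\to c\in(0,\infty)$. There are $\delta>0$ and arrays $\mathcal Y$ such that the entries of any $k$ rows are i.i.d. uniform, and yet $\mathbf P(d_L(F^{\mathcal R_p},F_c)\ge\delta)\to1$.*

**Proof.** Apply Corollary 1.1 with $p$ and $n$ exchanged, and transpose. This gives a $p\times n$ matrix $Z$ with $k$-wise independent standard Gaussian rows such that $n^{-1}ZZ^T$ has a finitely supported LSD $F$. Let $r$ be the first order at which the moments of $F$ and $F_c$ differ.

For small $a>0$ put $m_{ij}=aZ_{ij}I(|aZ_{ij}|\le1/4)$ and $b^2=\mathbf Em_{ij}^2$. Given $Z$, let the $Y_{ij}$ be independent, with densities
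$$1+m_{ij}y+\tfrac54(m_{ij}^2-b^2)(y^2-1)$$
relative to the uniform law on $[-\sqrt3,\sqrt3]$. These densities are positive and average to 1 over $Z_{ij}$, so any $k$ rows have i.i.d. uniform entries. The conditional mean of $Y_{ij}$ is $m_{ij}$, and its conditional variance is $1-b^2$.

Let $W$ be an independent standard Gaussian matrix. Conditionally on $Z$, apply the Lindeberg replacement of Chatterjee (2006) and the usual martingale bound for the Stieltjes transform. Replacing $\mathcal Y$ by $(m_{ij})+\sqrt{1-b^2}\,W$ then changes the ESD of $n^{-1}\mathcal Y\mathcal Y^T$ by $o_P(1)$. By (2.2) and the law of large numbers for pairwise independent variables, a further replacement by $aZ+\sqrt{1-a^2}\,W$ costs at most $Ce^{-1/(Ca^2)}+o_P(1)$.

The last matrix has an LSD $F^{(a)}$ that depends only on $F$, $a$ and $c$ (Dozier and Silverstein (2007)). Its support is bounded uniformly in $a$. By Wick's formula, its $j$th moment is $a^{2j}\int x^jdF$ plus a polynomial in the lower moments of $F$. Also, $F=F_c$ would give $F^{(a)}=F_c$. Hence the $r$th moments of $F^{(a)}$ and $F_c$ differ by a fixed nonzero multiple of $a^{2r}$, and $d_L(F^{(a)},F_c)\ge a^{2r}/C$. For small $a$ this exceeds the replacement error.

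Finally, the standardized rank of $Y_{ij}$ in its row differs from $Y_{ij}$ by $o(1)$ in $L^2$. So (2.2) transfers the conclusion to $\mathcal R_p$. $\square$

A random ranking is a simple random sample that exhausts a finite population, so the example covers that model too.

**Remark 2.1.** For $k\ge4$, the $n$ columns of $\mathcal Y$ are necessarily dependent. Each of them satisfies Condition 1, so their independence would force the MP law.

### 2.2. Sample correlation matrices

For standard Gaussian columns, a union bound gives $\max_i|p^{-1}\|\mathbf X_i\|^2-1|\to0$ a.s. under any dependence. Thus the matrix with entries $\mathbf X_i^T\mathbf X_j/(\|\mathbf X_i\|\|\mathbf X_j\|)$ has the same LSD as $p^{-1}\mathcal X_n^T\mathcal X_n$. Under $k$-wise independence, its possible nonrandom limits are therefore exactly the images of $(1-c)\delta_0+cF$ under $x\mapsto x/c$, with $F$ satisfying (1.1).

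### 2.3. General covariance matrices and time series

**Theorem 2.2.** *Assume Conditions 2 and 3, with $\mathbf T$ real and $H\ne\delta_0$. For every $k\ge2$ there are $k$-wise independent $N(0,\mathbf T)$ columns for which $\mathbf B_n$ has a nonrandom LSD different from $F_{c,H}$.*

**Proof.** Take a left invariant $Z$ from Theorem 1.1 with finitely supported LSD $F$, and put $\mathcal X_n=\mathbf T^{1/2}Z$. By (2.1) we may discard $o(n)$ singular values so that $n^{-1}ZZ^T$ is bounded. Asymptotic freeness under Haar orthogonal conjugation (Collins and Śniady (2006)) shows that the LSD is the free multiplicative convolution $H\boxtimes F$. On the other hand, $F_{c,H}=H\boxtimes F_c$.

The $j$th moment of $H\boxtimes F$ is $(\int t\,dH)^j\int x^jdF$ plus terms involving only $H$ and lower moments of $F$. So the two laws differ at the first moment where $F$ and $F_c$ do. $\square$

In particular, the AR(1) limit of Bai and Zhou can fail for $k$-wise independent copies of a causal Gaussian AR(1) series, whatever the value of $k$.

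## 3. Proofs of Theorems 1.1 and 1.2 and Corollary 1.1

**Proof of Theorem 1.2.** Put $K=1+\sup_n n^{-1}\operatorname{tr}\mathbf T$ and
$$\mathbf r_i=n^{-1/2}\mathbf X_iI(\|\mathbf X_i\|^2\le Kn),\qquad \widetilde{\mathbf B}=\sum_i\mathbf r_i\mathbf r_i^*,\qquad M_j=p^{-1}\operatorname{tr}\widetilde{\mathbf B}^j .$$
By Condition 1, the number $N$ of discarded columns has $\mathbf EN=o(n)$. Under four-wise independence, $\mathbf E(N-\mathbf EN)^4=O(n^2)$. By (2.1), the truncation is negligible in probability in (b), and a.s. in (a).

Suppose first that the columns are independent. Since $e^{\mathbf r_i\mathbf r_i^*}\le\mathbf I+e^K\mathbf r_i\mathbf r_i^*$, repeated use of the Golden-Thompson inequality, as in Ahlswede and Winter (2002), gives
$$\mathbf E\operatorname{tr}e^{\widetilde{\mathbf B}}\le p\exp(e^K\|\mathbf T\|).$$
Together with the theorem of Bai and Zhou, this yields $\mathbf EM_j\to\int x^jdF_{c,H}$. It also yields $\mathbf E\|\widetilde{\mathbf B}\|^m=O(\log^mn)$ for each $m$. Deleting a column changes $pM_j$ by at most $jK\|\widetilde{\mathbf B}\|^{j-1}$. Burkholder's inequality therefore gives $\mathbf E|M_j-\mathbf EM_j|^4=O(n^{-2}\log^{4j}n)$.

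Now $\mathbf EM_j$ has the same value under $j$-wise independence, and the fourth central moment has the same value under $4j$-wise independence. Part (a) follows by the method of moments. In (b), $\mathbf EF^{\widetilde{\mathbf B}}\to F$ weakly, while its first $k$ moments tend to those of $F_{c,H}$. Uniform integrability gives the equalities in (1.1), Fatou's lemma gives the inequality, and the rank bound gives the condition at zero. $\square$

**Proof of Theorem 1.1.** Necessity is contained in Theorem 1.2(b). Sufficiency is proved in six steps.

1. Small errors in the $k$-dimensional marginals can be corrected exactly.
2. For Gram matrices, smallness can be read from a generating series.
3. The target law may be replaced by a finitely supported one.
4. A main block $Y$ has this spectrum, and its errors are at most of critical size.
5. A small block $W$ cancels these errors.
6. The two blocks are joined.

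Constants may depend on $k$ but not on $n$, and $[j]=\{1,\ldots,j\}$.

**Step 1. Correction of the marginals.**

Let $\nu$ be a product probability measure in the variables $x_1,\ldots,x_n$. Let $\mathbf E_i$ integrate out $x_i$, and write
$$\nabla_S=\prod_{i\in S}(1-\mathbf E_i),\qquad f_S=\mathbf E_\nu(f\mid x_S),\qquad f^{=S}=\nabla_Sf_S,\qquad f^{\le k}=\sum_{|S|\le k}f^{=S}.$$
The $f^{=S}$ are the orthogonal Hoeffding components of $f$. Define
$$\eta(f)^2=\max_{|B|\le k}\ \operatorname*{ess\,sup}_{x_B}\sum_{J\cap B=\emptyset,\ |J|\le k-|B|}\mathbf E_\nu\big((\nabla_Jf_{B\cup J})^2\mid x_B\big).$$
This involves only the $f_S$ with $|S|\le k$. Hence $\eta(f)$ and $f^{\le k}$ also make sense for a signed measure whose marginals on such sets have densities $f_S$.

**Lemma 3.1.** *There is a constant $C_k$ with the following property. Let $P$ be a finite positive measure with $\varepsilon=C_k\eta(P-\nu)<\infty$. Then some probability measure $Q\ge P/(1+\varepsilon)$ has the same marginals as $\nu$ on all sets of at most $k$ coordinates.*

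Corrections of this kind on the Boolean cube are due to Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018). The proof below combines the fourth moment inequality of Keevash, Lifshitz, Long and Minzer (2024) with repeated truncation, as in Haagerup and Musat (2007).

**Proof.** Put $\|f\|_{(m)}^2=\max_{|A|\le m}\operatorname{ess\,sup}\mathbf E_\nu(f^2\mid x_A)$. Then
$$\eta(f)\le\|f\|_{(k)},\qquad \|f^{\le k}\|_{(2k)}\le C\eta(f). \tag{3.1}$$
The first bound is Bessel's inequality with $x_B$ fixed. For the second, fix $x_A$ with $|A|\le2k$. The component of $f^{\le k}(x_A,\cdot)$ indexed by $J$ is the sum of $f^{=B\cup J}$ over $B\subset A$ with $|B|+|J|\le k$. This is a combination, with bounded coefficients, of the functions $\nabla_Jf_{B\cup J}$ for the same sets $B$.

For a fixed vector $\alpha$ and a centered random vector $\beta$ in a Hilbert space, expansion shows that
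$$\mathbf E\|\alpha+\beta/3\|^4\le(\|\alpha\|^2+\mathbf E\|\beta\|^2)^2+\mathbf E\|\beta\|^4.$$
Applying this to one coordinate at a time gives
$$\mathbf E_\nu\Big(\sum_S3^{-|S|}f^{=S}\Big)^4\le\sum_B\mathbf E_\nu\Big[\mathbf E_\nu\big((\nabla_Bf)^2\mid x_B\big)^2\Big].$$
Suppose that $f=f^{\le k}$, and use this inequality for $\sum_S3^{|S|}f^{=S}$. Since
$$\mathbf E_\nu((\nabla_Bf)^2\mid x_B)\le4^k\|f\|_{(k)}^2,\qquad \sum_B\mathbf E_\nu(\nabla_Bf)^2\le2^k\mathbf E_\nu f^2,$$
we get $\mathbf E_\nu f^4\le C\|f\|_{(k)}^4$. Freezing $x_A$ and using (3.1), we obtain $\mathbf E_\nu(f^4\mid x_A)\le C\eta(f)^4$ for $|A|\le k$.

Consequently, for a large constant $C'$, the truncation $\bar f=fI(|f|\le C'\eta(f))$ satisfies
$$\eta(f-\bar f)\le\|f-\bar f\|_{(k)}\le\eta(f)/2.$$
Repeat with $(f-\bar f)^{\le k}$, and add the successive truncations. The sum $r$ has $|r|\le2C'\eta(f)$ and $r^{\le k}=f$. Now take $f=(P-\nu)^{\le k}$, $C_k=2C'$ and $Q=(P+(\varepsilon-r)\nu)/(1+\varepsilon)$. $\square$

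**Step 2. A criterion for Gram matrices.**

Consider $d\times n$ matrices $x$ with columns $x_i$, where $\gamma=d/n$ has a positive limit. Let $\nu$ be the standard Gaussian law. Put $g=n^{-1/2}(x^Tx-d\mathbf I)$, with principal submatrices $g_S$. A sequence of polynomials is *tame* if its degrees and coefficients are bounded in $n$.

A monomial $u^\Gamma$ in the entries of a symmetric matrix $u$ corresponds to a multigraph $\Gamma$. Write $e(\Gamma)$ for its number of edges, $V(\Gamma)$ for its set of nonisolated vertices, and $v(\Gamma)=|V(\Gamma)|$. A loop contributes 2 to the degree. Loops and double edges count as cycles of lengths 1 and 2.

With $U=u/\sqrt n$ and $\Theta=U(\mathbf I+U)^{-1}$, define polynomials $L_\Gamma$ by
$$\det(\mathbf I+U)^{-d/2}\exp\Big\{\frac12\operatorname{tr}\Theta x^Tx\Big\}=\sum_\Gamma L_\Gamma(x)u^\Gamma. \tag{3.2}$$
The left side is the likelihood ratio for i.i.d. $N(0,\mathbf I+U)$ rows. Integrating out $x_i$ erases row and column $i$ of $U$. Thus $L_\Gamma$ depends only on $x_{V(\Gamma)}$, and
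$$\mathbf E_iL_\Gamma=0\qquad(i\in V(\Gamma)). \tag{3.3}$$
Coefficientwise, the logarithm of (3.2) is $\frac12\operatorname{tr}ug-\frac\gamma4\operatorname{tr}u^2+O(n^{-1/2})$. So $L_\Gamma$ is a tame polynomial in $g$, with leading part a multiple of $g^\Gamma$, and it converges to a product of Hermite polynomials. In particular, the $L_\Gamma$ form a basis of the polynomials in $g$. Under $\nu$, the entries of $g_S$ for fixed $S$ converge with all moments to independent normal variables, so this basis is asymptotically orthogonal.

For a random matrix $X$, define the formal series
$$R_X(u)=\sum_{V(\Gamma)\subset[k]}\mathbf EL_\Gamma(X)\,u^\Gamma .$$
Among series whose $u^\Gamma$ coefficients are $O(n^{-v(\Gamma)/2})$, write $R\simeq R'$ if each such coefficient differs by $o(n^{-v(\Gamma)/2})$. Since $v$ is subadditive, $\simeq$ respects products, exponentials and logarithms. By (3.2), stacking independent matrices multiplies their series.

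Let $\varphi$ be the density of a symmetric $j\times j$ matrix with independent centered normal entries, of variance $\gamma$ above the diagonal and $2\gamma$ on it. Call $X$ *regular* if, for all fixed $j$ and $M$, there is a tame $\pi$ such that $g_{[j]}$ has a density $f$ with
$$|f-\pi\varphi|\le C_Nn^{-M}(1+\|g_{[j]}\|)^{-N}\quad\text{for every }N. \tag{3.4}$$
Call $X$ *weakly regular* if instead the law of $g_{[j]}$ minus $\pi\varphi$ has all its absolute moments $O(n^{-M})$. Convolution shows that a stack of a regular matrix and an independent weakly regular matrix is regular.

Under $\nu$, the density $\rho$ of $g_{[j]}$ is proportional to
$$\det\big(\mathbf I+g_{[j]}/(\gamma\sqrt n)\big)^{(d-j-1)/2}\exp\{-\sqrt n\operatorname{tr}g_{[j]}/2\}.$$
Taylor expansion on $\|g_{[j]}\|\le\log n$ gives (3.4) with $\pi=1+O(n^{-1/2})$, and the tails are smaller than any power of $n$. Expanding $1/\pi$ shows that, for any regular matrix, $\varphi$ may be replaced by $\rho$ in (3.4), with another tame $\pi$.

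**Lemma 3.2.** *Let $X$ be a regular $p\times n$ matrix with exchangeable columns and left orthogonally invariant law $P$. If $R_X\simeq1$, then $P$ is within $o(1)$, in total variation, of a law with $k$-wise independent $N(0,\mathbf I_p)$ columns.*

**Proof.** Call $x_S$ *good* if all entries of $g_S$ are at most $K\sqrt{\log n}$ in absolute value. By normal and chi-square tail bounds, we can fix $K$ so that, for large $n$,
$$\nu(x\text{ is not good}\mid x_S)\le n^{-6k}\quad\text{for all good }x_S,\ |S|\le k. \tag{3.5}$$
For these $x_S$ we have $\rho(g_S)\ge n^{-C}$. Take $M=C+2k+2$. For $|S|\le k+2$, let $\pi_S$ be the polynomial in (3.4) relative to $\rho$. By invariance, the density of $x_S$ under $P$, relative to $\nu$, is $f/\rho$.

Let $P'$ equal $P$ on good matrices and $\nu$ on the others. Let $h_S$, $|S|\le k$, be its marginal densities. If $x_S$ is not good, then $h_S=1$. We claim that
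$$h_S=\pi_S+O(n^{-k})\quad\text{uniformly over good }x_S. \tag{3.6}$$
Indeed, $f/\rho=\pi_S+O(n^{C-M})$, and (3.5) bounds the added density. By (3.4), the removed density is at most
$$\sum_{i,l}\Big\{\mathbf E_\nu\Big(|\pi_{S\cup\{i,l\}}|\,I(|g_{il}|>K\sqrt{\log n})\Bigm|x_S\Big)+O(n^{C-M})\Big\}.$$
Conditional second moments of tame polynomials are bounded by powers of $\log n$ at good points. The Cauchy-Schwarz inequality and (3.5) now give (3.6). The same estimates with $S=\emptyset$ show that $P-P'$ tends to zero in total variation.

For $\emptyset\ne A\subset S$ and $|S|\le k$, (3.3) shows that $\pi_S^{=A}$ is a combination of boundedly many $L_\Gamma$ with $V(\Gamma)=A$. Its inner product with each of them is
$$\mathbf EL_\Gamma(X)+O(n^{-M})=o(n^{-|A|/2}).$$
By asymptotic orthogonality, its coefficients are $o(n^{-|A|/2})$. Also $\pi_S^{=\emptyset}=1+O(n^{-M})$.

We can now estimate $\eta(P'-\nu)$. If $x_B$ is not good, then $h_{B\cup J}-1$ vanishes. If $x_B$ is good, (3.5) and (3.6) allow us to replace $h_{B\cup J}$ by $\pi_{B\cup J}$, with conditional $L^2$ error $O(n^{-k})$. Moreover,
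$$\nabla_J(\pi_{B\cup J}-1)=\sum_{A\subset B}(\pi_{B\cup J}-1)^{=A\cup J}.$$
Every term has conditional $L^2$ norm $o(n^{-|J|/2})$. For $A\ne\emptyset$, the extra factor $n^{-1/2}$ absorbs the powers of $\log n$. Summing the squares over $J$ gives $\eta(P'-\nu)\to0$, and Lemma 3.1 applies. $\square$

**Step 3. Reduction to a finitely supported law.**

We work with $n^{-1}\mathcal X_n^T\mathcal X_n$. Its target is the probability measure $\underline F=(1-c)\delta_0+cF$, which gives mass at most $c$ to $(0,\infty)$. Likewise put $\underline F_\gamma=(1-\gamma)\delta_0+\gamma F_\gamma$. We make three changes to $\underline F$, each arbitrarily small in the weak topology.

First, mix in a small proportion of $\underline F_c$, and cut $(0,\infty)$ into finitely many short intervals and one remote half-line. On each piece, Carathéodory's theorem gives a finitely supported measure with the same moments of orders $0,\ldots,k$. The result has at least $k+1$ positive atoms. Since Vandermonde matrices are invertible, small errors in these moments can be corrected by changing the weights of those atoms.

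Second, if the $k$th moment falls short of that of $\underline F_c$ by $D$, add $Dx^{-k}\delta_x$ for a large $x$. Correct the resulting $O(1/x)$ errors in the moments of orders $0,\ldots,k-1$.

Third, add a small atom at zero and correct again. The mass of $(0,\infty)$ is now strictly less than $c$.

One more correction gives, for all $\gamma$ near $c$, probability measures $\mu_\gamma=\sum_lw_l\delta_{\lambda_l}$ close to $\underline F$. They have a fixed finite support of at least $k+2$ points and positive weights that are continuous in $\gamma$. They satisfy
$$\int\lambda^jd\mu_\gamma=\int\lambda^jd\underline F_\gamma\quad(j\le k),\qquad \mu_\gamma((0,\infty))<\gamma. \tag{3.7}$$
Fix a small $\varepsilon>0$. In Step 4 we take $d=p-\lfloor\varepsilon n\rfloor$, $\gamma=d/n$ and $\mu=\mu_\gamma$.

**Step 4. The main block.**

In this step, inner products and norms of functions of $\lambda$ are those of $L^2(\mu)$.

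The monic orthogonal polynomials of $\underline F_\gamma$ are $P_0=1$, $P_1=\lambda-\gamma$ and $P_{a+1}=(\lambda-1-\gamma)P_a-\gamma P_{a-1}$. Their squared norms under $\underline F_\gamma$ are $\gamma^a$. Put $\Delta=\int\lambda^{k+1}d(\mu-\underline F_\gamma)$. By (3.7),
$$\langle P_a,P_{a'}\rangle=\gamma^aI(a=a')+\Delta I(a+a'=k+1)\qquad(a+a'\le k+1). \tag{3.8}$$
Let $Q_0,\ldots,Q_k$ be the orthogonal polynomials of $\mu$, with positive leading coefficients and $\|Q_a\|^2=\gamma^a$. Then $Q_a=P_a$ for $a\le k/2$. Define an operator $\mathcal T$ on $L^2(\mu)$ through its adjoint:
$$\mathcal T^*(P_a+\gamma P_{a-1})=\tfrac12(Q_a-P_a)\qquad(1\le a\le k),$$
and $\mathcal T^*=0$ on the orthogonal complement of these $k$ functions. Then $\mathcal T1=0$ and $\mathcal T^*\lambda=0$.

Split a Haar orthogonal $n\times n$ matrix into blocks $V_l$ of $n_l=nw_l+O(1)$ rows. Define
$$A(\lambda_l)=w_l^{-1}V_l^TV_l,\qquad t_i=\mathcal TA_{ii},\qquad D(\lambda)=\operatorname{diag}(1+t_i(\lambda)).$$
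Let $Y$ be the stack of the blocks $\sqrt{n\lambda_l}\,V_lD(\lambda_l)$ with $\lambda_l>0$, padded with zero rows to size $d\times n$. By (3.7) there is room for this when $n$ is large. We have
$$n^{-1}Y^TY=\Psi(A):=\int\lambda DAD\,d\mu .$$
The law of $Y$ is invariant under permutations and sign changes of the columns. Beta tail bounds give $\max_{i,l}|t_i(\lambda_l)|\to0$ in probability. Hence the ESD of $n^{-1}Y^TY$ tends to $\mu_{c-\varepsilon}$ in probability.

**Lemma 3.3.** *The matrix $Y$ is weakly regular. With $y_C=n^{-v(C)/2}u^C$,*
$$\log R_Y\simeq\sum_Ca_Cy_C-\frac12\sum_{m=1}^k\sigma_m^2\Big(\sum_{C\text{ an }m\text{-cycle}}y_C\Big)^2. \tag{3.9}$$
*Here $C$ runs over the connected multigraphs in $[k]$ with $e(C)\le v(C)+2$. The numbers $a_C$ and $\sigma_m^2\ge0$ are bounded in $n$, and $a_C$ depends only on $n$ and the isomorphism type of $C$.*

**Proof.** From now on $A$ denotes the leading $j\times j$ corner, which determines the same corner of $\Psi(A)$. On the set where $A>0$ and $\int A\,d\mu=\mathbf I$, it has the matrix Dirichlet density (Olkin and Rubin (1964)), proportional to
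$$\prod_l\det A(\lambda_l)^{(n_l-j-1)/2}.$$

*Weak regularity.* Write $A=\mathbf I+Z/\sqrt n$. The density of $Z$ is uniformly strongly log-concave, so the region $\|Z\|>\log n$ is negligible. Elsewhere it expands in powers of $n^{-1/2}$ around the normal density proportional to $\exp(-\frac14\int\operatorname{tr}Z^2d\mu)$ on $\{\int Z\,d\mu=0\}$. Since $\mathcal T^*\lambda=0$,
$$g_{[j]}=\int\lambda Z\,d\mu+n^{-1/2}(\text{a tame polynomial in }Z).$$
Under the normal density the linear term has density $\varphi$, because $\mu$ has variance $\gamma$. Complete $g_{[j]}$ to a coordinate system with linear functions of $Z$. Expand the inverse map and its Jacobian, and integrate out the extra coordinates. This is the argument of Bhattacharya and Ghosh (1978), and it proves weak regularity.

*Laplace expansion.* Now take $j=k$, and put
$$\Lambda(A)=\frac12\int\log\det A\,d\mu+\frac12\operatorname{tr}\Theta\Psi(A)-\frac\gamma2\log\det(\mathbf I+U).$$
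Up to normalization, $R_Y$ is the integral of $e^{n\Lambda}$ against the amplitude $\prod_l\det A(\lambda_l)^{(n_l-nw_l-k-1)/2}$, over a bounded domain. At $U=0$ the function $\Lambda$ is strictly concave, with maximum at $\mathbf I$. For small $U$ it therefore has a unique, nondegenerate maximizer $A_*$, analytic in $U$. Laplace's method gives
$$\log R_Y=n\Phi(U)+\Omega(U)+O(n^{-1}),\qquad \Phi(U)=\Lambda(A_*). \tag{3.10}$$
Here $e^\Omega$ is proportional to the amplitude at $A_*$ divided by the square root of the absolute Hessian determinant. The remainder bound also holds for each derivative in $U$. All bounds are uniform, since the weights and the exponents of the amplitude stay in compact sets.

By sign symmetry, only multigraphs with all degrees even occur in (3.10). These have $e\ge v$, with equality exactly for disjoint unions of cycles. The $u^\Gamma$ coefficients of the three terms have orders $n^{1-e/2}$, $n^{-e/2}$ and $n^{-1-e/2}$. So it suffices to prove two claims.

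(i) Every multigraph occurring in $\Phi$ is connected and has $e\ge v+2$.

(ii) The only unions of two or more disjoint cycles occurring in $\Omega$ are pairs of the same length $m$, with a coefficient $-\sigma_m^2\le0$.

We use two ideals of power series in $U$. The ideal $\mathcal I$ is generated by the monomials having a vertex of degree at least 3. The ideal $\mathcal J$ is generated by those having two such vertices, or one vertex of degree at least 5. Then $\mathcal I^2\subset\mathcal J$, and even multigraphs in $\mathcal J$ have $e\ge v+2$. As there are only $k$ vertices, monomials with more than $k$ edges lie in $\mathcal I$, and those with more than $k+1$ edges lie in $\mathcal J$.

*The maximizer.* The recurrence for $P_a$ gives
$$G:=(\mathbf I+\gamma U-\lambda\Theta)^{-1}=\sum_{a\ge0}P_aU^a .$$
Put
$$s_i=\lambda(\Theta G)_{ii}=\sum_{a\ge1}(P_a+\gamma P_{a-1})(U^a)_{ii},\qquad b_i=\sum_{a=1}^k(Q_a-P_a)(U^a)_{ii},$$
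and $b=\operatorname{diag}(b_i)$. Thus $2\mathcal T^*s_i=b_i$, up to terms with more than $k$ edges. The trial point
$$A_1=\sum_{a=0}^kP_aU^a+b$$
satisfies $\int A_1d\mu=\mathbf I$. At this point, every monomial of $b_i$ or $t_i$ has degree at least 2 at vertex $i$. For $a\ge1$, every monomial of $(U^a)_{il}$ has positive degree at both $i$ and $l$. Hence, modulo $\mathcal I$,
$$A_1^{-1}\equiv G^{-1}-b,\qquad D\Theta D\equiv\Theta,\qquad \lambda(\Theta DA_1)_{ii}\equiv s_i .$$
In a direction $Z$ with $\int Z\,d\mu=0$, twice the derivative of $\Lambda$ at $A_1$ is therefore
$$\begin{aligned}&\int\operatorname{tr}\big[(A_1^{-1}+\lambda D\Theta D)Z\big]d\mu+2\sum_i\big\langle\mathcal TZ_{ii},\lambda(\Theta DA_1)_{ii}\big\rangle\\&\qquad\equiv\int\operatorname{tr}\big[(\mathbf I+\gamma U-b)Z\big]d\mu+\sum_i\langle Z_{ii},b_i\rangle=0\pmod{\mathcal I}.\end{aligned}$$
Since the Hessian is invertible at $U=0$, it follows that
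$$A_*\equiv A_1\pmod{\mathcal I},\qquad \Phi\equiv\Lambda(A_1)\pmod{\mathcal J}. \tag{3.11}$$

*Proof of (i).* Let $\Lambda_0$ be $\Lambda$ with $D=\mathbf I$. Extend both functions off the constraint by the same formulas, and put $\omega_i=G_{ii}-1$. Modulo $\mathcal J$, we have
$$\begin{aligned}
\Lambda_0(G)&\equiv\tfrac12\big(1+\tfrac1{k+1}\big)\Delta\operatorname{tr}U^{k+1},\\
\Lambda_0(G+b)-\Lambda_0(G)&\equiv-\tfrac14\textstyle\sum_i\|b_i\|^2,\\
\Lambda(G+b)-\Lambda_0(G+b)&\equiv\textstyle\sum_i\langle t_i,s_i\rangle\equiv\tfrac12\sum_i\langle\omega_i+b_i,b_i\rangle,\\
\Lambda(A_1)-\Lambda(G+b)&\equiv-\tfrac12\Delta\operatorname{tr}U^{k+1}.
\end{aligned}$$

For the first line, note that $\int G\,d\underline F_\gamma=\mathbf I$, and hence $\int\lambda\Theta G\,d\underline F_\gamma=\gamma U$. Differentiating in a scalar $U$ then gives $\int\log G\,d\underline F_\gamma=\gamma\log(\mathbf I+U)-\gamma U$. So $\Lambda_0(G)$ would vanish if $\mu$ were $\underline F_\gamma$. The coefficient of $\operatorname{tr}U^m$ in its integrand is a polynomial in $\lambda$ with leading term $\frac12(1+\frac1m)\lambda^m$, and (3.7) gives the first line.

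In the second line, the term linear in $b$ vanishes, because $G^{-1}+\lambda\Theta$ is free of $\lambda$ and $\int b\,d\mu=0$. In the higher terms of the log determinant, the products $b_i(G^{-1})_{il}b_l$ with $i\ne l$ lie in $\mathcal J$. So do $b_i^2((G^{-1})_{ii}-1)$ and $b_i^3$.

In the third line, $t_i=\mathcal T(\omega_i+b_i)$, and the products $t_i\Theta_{il}t_l$ and $t_i\Theta_{ii}b_i$ lie in $\mathcal J$. The fourth line follows from $A_1-G-b=-\sum_{a>k}P_aU^a$ and $\int P_{k+1}d\mu=\Delta$.

Adding the four lines and using (3.8), we find that, modulo $\mathcal J$,
$$\begin{aligned}\Phi&\equiv\frac{\Delta\operatorname{tr}U^{k+1}}{2(k+1)}+\frac14\sum_i\big(\|\omega_i+b_i\|^2-\|\omega_i\|^2\big)\\
&\equiv\frac{\Delta}{2(k+1)}\Big[\operatorname{tr}U^{k+1}-\frac{k+1}2\sum_{a=1}^k\sum_i(U^a)_{ii}(U^{k+1-a})_{ii}\Big].\end{aligned}$$
The trace counts each closed walk of length $k+1$ in $[k]$ once. The second term counts it once for each unordered pair of times at which it occupies the same vertex. There is always at least one such pair, and a walk with more than one gives a monomial in $\mathcal J$. Hence $\Phi\in\mathcal J$. This cancellation is the purpose of $\mathcal T$.

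If $U=\bigoplus_rU_r$ is block diagonal, uniqueness and sign symmetry give $A_*=\bigoplus_rA_*^{(r)}$, where $A_*^{(r)}$ depends only on $U_r$. Thus $\Phi$ is a sum of functions of single blocks, and it contains no disconnected multigraph. This proves (i).

*Proof of (ii).* For block diagonal $U$, the Hessian at $A_*$ splits into one form for each block and one for each pair $r<r'$. The latter is
$$-\int\operatorname{tr}\big[(A_*^{(r)})^{-1}Z(A_*^{(r')})^{-1}Z^T\big]d\mu\quad\text{on}\quad\Big\{\int Z\,d\mu=0\Big\}.$$
For a fixed surjection $N$, the determinant of a positive form $M$ restricted to $\ker N$ is proportional to $\det M\det(NM^{-1}N^T)$. Therefore, apart from functions of single blocks, $\Omega$ equals
$$-\frac12\sum_{r<r'}\log\det\int A_*^{(r)}\otimes A_*^{(r')}d\mu. \tag{3.12}$$
If $a+a'\le k$, then one of the two indices is at most $k/2$, so
$$\langle P_a,P_{a'}\rangle=\langle P_a,Q_{a'}\rangle=\langle Q_a,Q_{a'}\rangle=\gamma^aI(a=a').$$
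By (3.11), the integral in (3.12) is thus $\sum_a\gamma^aU_r^a\otimes U_{r'}^a$ modulo $\mathcal I$. Hence (3.12) is congruent to
$$-\frac12\sum_{r<r'}\sum_{m\ge1}\frac{\gamma^m}m\operatorname{tr}U_r^m\operatorname{tr}U_{r'}^m\pmod{\mathcal I}.$$
A disjoint union of cycles does not lie in $\mathcal I$. Taking its components as blocks proves (ii). $\square$

**Step 5. The compensating block.**

**Lemma 3.4.** *Let $\zeta=(\zeta_\tau)$ be a fixed, possibly degenerate, Gaussian vector indexed by finitely many isomorphism types of connected multigraphs. There is a regular $\lfloor\varepsilon n\rfloor\times n$ matrix $W$ with exchangeable columns such that*
$$R_W\simeq\mathbf E\exp\Big\{\sum_\tau\zeta_\tau\sum_{C\text{ of type }\tau\text{ in }[k]}y_C\Big\}.$$

**Proof.** On matrices of this size, put
$$\xi_\tau=\kappa_\tau^{-1}n^{-v(\tau)/2}\sum_{C\text{ of type }\tau\text{ in }[n]}L_C,\qquad \kappa_\tau=\lim\mathbf E_\nu L_C^2>0.$$
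Let $\Gamma$ have $\alpha_\tau$ components of type $\tau$. We claim that there are independent nondegenerate centered normal variables $\xi_\tau^\infty$ such that, for every polynomial $\chi$,
$$n^{v(\Gamma)/2}\,\mathbf E_\nu[\chi(\xi)L_\Gamma]\to\mathbf E\,\partial^\alpha\chi(\xi^\infty). \tag{3.13}$$
The limit is read as zero if $\Gamma$ has a component of an unlisted type. This is a moment computation of the kind in Janson and Nowicki (1991).

Take $\chi$ to be a monomial, and expand into terms $\mathbf E_\nu L_{C_1}\cdots L_{C_m}L_\Gamma$. These are uniformly bounded. By (3.3) they vanish unless each vertex belongs to at least two of the graphs. Counting the vertices outside $V(\Gamma)$ shows that only terms in which each vertex belongs to exactly two graphs survive the normalization.

In the limit the edge variables are independent, so each edge must also belong to two graphs, with equal multiplicities. Connectedness then forces the components to coincide in pairs. A factor paired with a component of $\Gamma$ contributes 1. Two factors of type $\tau$ paired together contribute a constant $s_\tau>0$. This is Wick's formula for the right side of (3.13), with $\operatorname{Var}\xi_\tau^\infty=s_\tau$.

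We next find a polynomial $\chi\ge0$ with
$$\mathbf E\,\partial^\alpha\chi(\xi^\infty)=\mathbf E\zeta^\alpha\qquad(|\alpha|\le k). \tag{3.14}$$
The positive function $\chi_0(x)=\mathbf E\exp\sum_\tau(\zeta_\tau x_\tau-s_\tau\zeta_\tau^2/2)$ satisfies (3.14). By integration by parts, it is enough to match the numbers $\mathbf E[(\xi^\infty)^\alpha\chi_0(\xi^\infty)]$ for $|\alpha|\le k$.

The vectors of such numbers produced by nonnegative polynomials form a convex cone. Suppose the vector for $\chi_0$ lay outside it. Separation would give a nonzero polynomial $h$ with $\mathbf E(h\chi_0)(\xi^\infty)\le0$ and $\mathbf E(hq^2)(\xi^\infty)\ge0$ for all polynomials $q$. Polynomials are dense in $L^2$ of the Gaussian law weighted by $1+|h|$, so the second property forces $h\ge0$. This contradicts the first.

Let $W$ have density $\chi(\xi)/\mathbf E_\nu\chi(\xi)$ relative to $\nu$. The denominator tends to 1, and (3.13) and (3.14) give $n^{v(\Gamma)/2}\mathbf EL_\Gamma(W)\to\mathbf E\zeta^\alpha$ whenever $v(\Gamma)\le k$. This is the stated formula for $R_W$, because products of overlapping $y_C$ are negligible.

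Finally, $\mathbf E_\nu(\chi(\xi)\mid x_{[j]})$ is a polynomial in $g_{[j]}$ of bounded degree, by (3.3). Its $L^2$ norm is bounded, by (3.13) applied to $\chi^2$. It is therefore tame, and $W$ is regular. $\square$

**Step 6. Joining the blocks.**

Let $\iota_n$ be the infimum of $\mathbf E\,d_L(F^{n^{-1}\mathcal X_n^T\mathcal X_n},\underline F)$ over all laws with $k$-wise independent $N(0,\mathbf I_p)$ columns. We show that $\iota_n\to0$.

Any subsequence has a further subsequence along which the $a_C$ and $\sigma_m^2$ in (3.9) converge. Use their limits in Lemma 3.4, as follows. The $\zeta_\tau$ are independent with means $-a_\tau$. The variance is $\sigma_m^2$ if $\tau$ is an $m$-cycle, and zero otherwise. Then $\log R_W\simeq-\log R_Y$.

Take $Y$, $W$ and a Haar orthogonal $p\times p$ matrix $O$ to be independent, and put
$$X=O\begin{pmatrix}Y\\W\end{pmatrix}.$$
This matrix is regular and left invariant, its columns are exchangeable, and $R_X=R_YR_W\simeq1$. So Lemma 3.2 applies. Since $X^TX-Y^TY$ has rank at most $\varepsilon n$, along the subsequence we get
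$$\limsup\iota_n\le\varepsilon+d_L(\mu_{c-\varepsilon},\underline F).$$
By Step 3 the right side can be made arbitrarily small. Hence $\iota_n\to0$, and we obtain matrices with $F^{\mathbf B_n}\to F$ in probability.

An independent left rotation and a random permutation of the columns give the stated symmetries. Coupling the variables $d_L(F^{\mathbf B_n},F)$ for different $n$ through their quantile functions makes the convergence almost sure. $\square$

**Proof of Corollary 1.1.** The monic orthogonal polynomials of $F_c$ have value $(-1)^j$ at zero and squared norm $c^j$. So the orthonormal ones satisfy $q_j(0)^2=c^{-j}$. Put
$$h(x)=\sum_{j=0}^rq_j(0)q_j(x)\Big/\sum_{j=0}^rc^{-j}.$$
Then $h(0)=1$, and $h^2$ has degree $2r\le k$ and a positive leading coefficient. By (1.1),
$$F(\{0\})\le\int h^2dF\le\int h^2dF_c=\Big(\sum_{j=0}^rc^{-j}\Big)^{-1}.$$
The Gauss-Radau quadrature for $F_c$ with $r+1$ nodes, one of them at zero, has exactly this weight at zero, and this weight exceeds $1-1/c$. The quadrature is exact through degree $2r$ and underestimates the moment of order $2r+1$. It therefore satisfies (1.1). $\square$
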